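# Deterministic Least-Squares Complexity of Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the weighted least-squares (Newton) systems that a deterministic method must solve to maximize a linear function on an affine section of a known convex body $Q$. The section is accessible only through such systems, and all other computation is free. For a bounded body in a Hilbert space, a linear rate of convergence uniform over all sections is possible if and only if the sets $(Q-x)\cap(x-Q)$ are uniformly close to ellipsoids. The best rate is polynomially related to their distance from ellipsoids, and no barrier function is needed to attain it. For linear programs with $n$ variables we prove a lower bound of order $\min\{n,\sqrt n\,(1+\log(1/\varepsilon)/\log n)\}$ in the same model. This is sharp up to a factor $\log n$, and up to a constant for fixed $\varepsilon$.

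**Key words:** convex optimization, interior-point methods, Dikin ellipsoids, lower complexity bounds

## 1 Introduction

Let $Q$ be a bounded closed convex set with nonempty interior in a real Hilbert space $E$. We study the problem

$$\langle c,x\rangle\to\max, \tag{1.1}$$

$$x\in x_0+L, \tag{1.2}$$

$$x\in Q. \tag{1.3}$$

Here $x_0\in \operatorname{int}Q$ and $L$ is a closed subspace. Write $P$ for the feasible set and $\Delta(x)=\max_{y\in P}\langle c,y-x\rangle$ for the gap. Given a bounded, invertible, positive definite operator $H$ and a vector $v$, put

$$S_L(H,v)=\arg\max\{\langle v,u\rangle-\tfrac12\langle Hu,u\rangle:\ u\in L\}. \tag{1.4}$$

We call one evaluation of (1.4) a *solve*.

In Faybusovich's Hamiltonian treatment of (1.1)–(1.3) [10], the inequalities determine a metric and the equalities are imposed afterwards by reduction. The reduced vector field is $S_L(H(x),c)$, where $H(x)$ is the Hessian of the logarithmic barrier. The same operation gives the Newton step for any other barrier. It also solves the primal-dual system $Hu+w=v$, $u\in L$, $w\in L^\perp$, and it is the basic step of reweighted least squares.

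That paper ends with two observations. Logarithmic barriers appear to be distinguished by the fact that their ellipsoids stay inside $Q$, and the theory should extend to some infinite-dimensional problems. This raises two questions. For which $Q$ can one converge at a rate independent of the dimension and of the equality constraints? How much can be gained by abandoning the logarithmic barrier?

By a *method* we mean a deterministic rule that knows all data except $L$, chooses each query $(H,v)$ from the previous answers, and outputs a feasible point. Only solves are counted, one for each right-hand side. Arbitrary metrics, step sizes and subspace searches are therefore allowed.

For $x\in\operatorname{int}Q$ let $\|\cdot\|_x$ be the norm with unit ball $(Q-x)\cap(x-Q)$, the Macbeath region at $x$. For a normed space $X$ let $D(X)$ be the infimum of the numbers $D$ such that $\|h\|\le|h|\le D\|h\|$ for some Hilbert norm $|\cdot|$ on $X$. Set

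$$\kappa=\kappa(Q)=\sup_{x\in\operatorname{int}Q}D(E,\|\cdot\|_x). \tag{1.5}$$

For $\alpha\ge1$, call $x_0$ *$\alpha$-central* if $x_0-(y-x_0)/\alpha\in Q$ for all $y\in P$.

We prove that $O(\kappa^3\log(2\kappa\alpha/\varepsilon))$ solves reduce the gap of an $\alpha$-central point by the factor $\varepsilon$ (Theorem 3.2). Conversely, for every $Q$, halving the gap takes at least of order $\kappa^{1/6}$ solves in the worst case (Theorem 4.6). This answers the first question.

For linear programming the answer to the second question is that very little can be gained. The classical bound $O(\sqrt n\log(1/\varepsilon))$ is optimal up to a factor $\log n$ until it reaches the trivial bound $n$ (Theorem 5.4). We also show that the known exponents for $\ell_p$ regression, $2<p\le\infty$, are optimal in this model (Corollary 4.4).

Dimension-free upper bounds are known for sets with a self-concordant barrier [19, 21, 11]. Mehrotra and Sun [16] treated constraints satisfying a curvature condition. Bubeck, Cohen, Lee and Li [3] showed that $\ell_p$ balls can admit faster methods than their barrier parameter suggests, and better exponents were found in [1]; see [5, 4] for $p=\infty$.

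The earlier lower bounds known to us concern particular families of algorithms. Todd and Ye [24] obtained $n^{1/3}$ iterations for long-step primal-dual methods, and [7, 2] treat methods that stay near a central path. Our lower bounds use a resisting oracle, as [18, 20] do for matrix-vector products. The new difficulty is that a method may change the metric arbitrarily at every step.

## 2 Ellipsoids, Caps and Cubes

Let $\ell$ range over the nonzero continuous affine functions that are nonnegative on $Q$. By separation, $\|h\|_x=\sup_\ell|\ell(x+h)-\ell(x)|/\ell(x)$. For $x\in\operatorname{int}Q$ and $y\in Q$ put

$$\rho(x,y)=\sup_\ell\frac{\ell(y)}{\ell(x)}\ \ge 1 .$$

This function is convex and lower semicontinuous in $x$ and continuous in $y$. It satisfies

$$\|y-x\|_x\le\rho(x,y)\le1+\|y-x\|_x. \tag{2.1}$$

Let $\varphi(x,y)$ be the supremum of $\sum p_j\rho(x,y_j)$ over all finite convex combinations $y=\sum p_jy_j$ with $y_j\in Q$. Then $\varphi\ge\rho$. Moreover, $\varphi$ is concave in $y$, and convex and lower semicontinuous in $x$. Define

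$$\theta=\theta(Q)=\sup_{x\in\operatorname{int}Q}\varphi(x,x).$$

If $\theta<\infty$, we call $s$ a *cap normal* at $x$ when

$$\rho(x,y)\le\theta+\langle s,x-y\rangle\quad\text{for all }y\in Q. \tag{2.2}$$

Cap normals will take the place of the gradient of a barrier.

**Lemma 2.1** *Let $\theta<\infty$. Every $x\in\operatorname{int}Q$ has a cap normal. For every $z\in E$ and $\eta>0$ there are $x\in\operatorname{int}Q$ and a cap normal $s$ at $x$ with $x+\eta s=z$.*

**Proof:** The function $\varphi(x,\cdot)$ is concave and bounded on $Q$, so it has a supergradient $-s$ at $x$. This proves the first claim.

For $y\in\operatorname{int}Q$ let

$$C_y=\{x\in\operatorname{int}Q:\ \varphi(x,y)\le\theta+\langle z-x,x-y\rangle/\eta\}.$$

This set is convex and relatively closed in $\operatorname{int}Q$. On it, $\rho(x,y)$ is at most some constant $b$, which implies $x+(Q-y)/b\subset Q$. Hence $C_y$ stays at a positive distance from the boundary, and so it is closed and weakly compact.

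Suppose that a convex combination $x=\sum\lambda_iy_i$ of interior points belonged to no $C_{y_i}$. Concavity would give $\varphi(x,x)>\theta$, which is impossible. Fan's lemma [9] states that compact sets $C_y$ in a Hausdorff topological vector space have a common point if $\operatorname{conv}\{y_i\}\subset\bigcup_i C_{y_i}$ for every finite family. Let $x$ be such a point and put $s=(z-x)/\eta$. Then (2.2) holds for interior $y$, and by continuity for all $y\in Q$. ∎

We use two classical facts [25]. A $k$-dimensional normed space has $D\le\sqrt k$ (John). A $k$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt k$ (Kadec and Snobar). Part (b) below is a known estimate, cf. [12].

**Lemma 2.2** *(a) If $X$ is isomorphic to a Hilbert space and $Z$ is a closed subspace of codimension at most $k$, then $D(X)\le\sqrt2\,\big((1+\sqrt k)D(Z)+k\big)$.*

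*(b) If $Z\subset\ell_\infty^m$ has dimension $k\ge m/2$, then $D(Z)\ge\sqrt k/4$.*

**Proof:** (a) Apply the Kadec–Snobar theorem to the annihilator of $Z$ and take the adjoint. This gives a projection $R$ with kernel $Z$ and $\|R\|\le\sqrt k$. Choose nearly optimal Hilbert norms on $Z$ and on the range of $R$. The norm $\sqrt2\,(|h-Rh|^2+|Rh|^2)^{1/2}$ gives the estimate.

(b) Let $|\cdot|\ge\|\cdot\|_\infty$ be a Hilbert norm on $Z$, and let $g$ be the corresponding standard Gaussian vector. Its coordinates have variance at most 1. Šidák's inequality [22] gives

$$\Pr(\|g\|_\infty\le2)\ge\prod_j\Pr(|g_j|\le 2)\ge0.95^m\ge0.9^k.$$

The Chernoff bound gives $\Pr(|g|^2\le k/4)\le(e^{3/4}/4)^{k/2}<0.8^k$. So some $g$ has $\|g\|_\infty\le2$ and $|g|>\sqrt k/2$. ∎

The next proposition enters both the upper and the lower bound.

**Proposition 2.3** *If $\theta(Q)>32m$, there are $x'\in\operatorname{int}Q$, a subspace $Z\subset R^m$ of codimension at most 1, and an injective linear map $J:Z\to E$ such that, for $t\in Z$,*

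$$\|t\|_\infty\le1\ \Longrightarrow\ x'+Jt\in Q\ \Longrightarrow\ \|t\|_\infty\le2 .$$

**Proof:** Choose an interior point $x=\sum p_jy_j$ and functions $\ell_j$ such that $\ell_j(x)=1$, $\rho_j:=\ell_j(y_j)\ge1$ and $\sum p_j\rho_j>32m$. Note that $p_j\rho_j\le1$. Regard the $\ell_j$ as linear functions on $E\times R$. Let $K$ be the cone generated by $Q\times\{1\}$, and put $z_j=(y_j,1)/\rho_j$. Then $\ell_j(z_j)=1$.

Select each index $j$ independently with probability $p_j\rho_j/8$. Let $Y_j$ be the sum of $\ell_j(z_i)$ over the selected $i\ne j$. It is independent of the selection of $j$, and its mean is at most $\sum_ip_i\ell_j(y_i)/8=1/8$. So with probability at least $p_j\rho_j/16$, the index $j$ is selected and $Y_j\le1/4$. The expected number of such indices exceeds $2m$. After renumbering we therefore have

$$\sum_{i\le2m,\ i\ne j}\ell_j(z_i)\le\frac14,\qquad j=1,\dots,2m.$$

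Put

$$\hat x=\tfrac14(x,1)+\sum_{j\le2m}z_j,\qquad \hat Jt=\sum_{i\le m}t_i(z_{2i}-z_{2i-1}).$$

If $\|t\|_\infty\le1$, then $\hat x+\hat Jt\in K$. Conversely, let $\hat x+\hat Jt\in K$, and choose $j$ so that $z_j$ has coefficient $-\|t\|_\infty$ in $\hat Jt$. Then

$$0\le\ell_j(\hat x+\hat Jt)\le\tfrac32-\tfrac34\|t\|_\infty .$$

Thus $\|t\|_\infty\le2$, which also shows that $\hat J$ is injective.

Write $\hat x=\mu(x',1)$. The point $x'$ is interior because $x$ is. Let $Z$ consist of those $t$ for which $\hat Jt$ has last coordinate zero, and put $J=\hat J/\mu$. ∎

**Corollary 2.4** *We have $\theta(Q)\le2112\,\kappa(Q)^2$.*

**Proof:** Assume $\kappa<\infty$ and take $m=\lfloor64\kappa^2\rfloor+2$. If $\theta>32m$, then Proposition 2.3 and Lemma 2.2(b) give $2\kappa\ge\sqrt{m-1}/4>2\kappa$. Hence $\theta\le32m\le2112\kappa^2$. ∎

Since $\kappa\le\sqrt n$ in $R^n$, this is a dimension-free version of the classical inclusion of a cap in an $O(n)$-fold dilate of a Macbeath region [8].

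**Remark 2.5** A self-concordant barrier with parameter $\nu$ gives $\kappa=O(\nu)$ [19, Proposition 2.3.2]. However, no third derivatives are needed to bound $\kappa$. Let $Q=\{f_1\ge0,\dots,f_m\ge0\}$, with all $f_j$ positive in the interior. Suppose that for some Hilbert seminorms $|\cdot|_j$ and all $x,h$,

$$\Lambda^{-1}|h|_j^2\le f_j(x)+f_j'(x)h-f_j(x+h)\le|h|_j^2 .$$

Put

$$q(h)^2=\sum_j\Big[\frac{(f_j'(x)h)^2}{f_j(x)^2}+\frac{|h|_j^2}{f_j(x)}\Big].$$

Then $q(h)\le1/2$ implies $x\pm h\in Q$, which in turn implies $q(h)^2\le m(1+\Lambda)$. Hence $\kappa\le2\sqrt{m(1+\Lambda)}$.

**Remark 2.6** Let $f(x)=1-\|x\|_p^p$ on $R^n$, with $2<p<\infty$. Then $f(x)+f'(x)h-f(x+h)$ is comparable to $\sum|x_i|^{p-2}h_i^2+\|h\|_p^p$, with constants depending on $p$ [1]. The same argument, with $\|h\|_p$ compared to $\|h\|_2$, gives $\kappa=O_p(n^{1/2-1/p})$ for the $\ell_p^n$ ball. Every barrier for this ball has parameter at least $n^{1/p}$ up to logarithmic factors [3, Theorem 5]. Taking $p$ near 2, we see that no power of $\kappa$ bounds the barrier parameter.

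## 3 A Method without a Barrier

Assume that $\kappa<\infty$. The method works in phases, with one fixed metric in each. A phase is Spingarn's iteration [23], analyzed by averaging as in [13]. A related splitting with a logarithmic barrier appears in [14]. Here the cap normals need not form a gradient, or even a monotone map.

**Proposition 3.1** *Let $x\in P\cap\operatorname{int}Q$ and $\beta\ge0$, with $\beta\Delta(x)\le4\theta$. With $\lceil96\kappa\theta\rceil+1$ solves one can find $x'\in P\cap\operatorname{int}Q$ with the following property. If $y$ maximizes $\beta\langle c,\cdot\rangle$ on $P$ and $\rho(x,y)\le8\theta$, then*

$$\rho(x',y)\le4\theta,\qquad\beta\Delta(x')\le2\theta .$$

For $\beta=0$, every $y\in P$ is a maximizer.

**Proof:** Translate $x$ to the origin. Choose a Hilbert norm with $\|h\|_x\le|h|\le2\kappa\|h\|_x$. We use its scalar product $(\cdot,\cdot)$ throughout the proof, including in (2.2) and Lemma 2.1. Applying the orthogonal projection $\Pi$ onto $L$ costs one solve. One further solve gives $b\in L$ with $(b,h)=\beta\langle c,h\rangle$ for all $h\in L$.

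Put $R=16\kappa\theta$, $\eta=R/(6\theta)$, $T=\lceil6R\rceil$ and $z_1=0$. For $k=1,\dots,T$, use Lemma 2.1 to find $x_k$ and a cap normal $s_k$ at $x_k$ with

$$x_k+\eta w_k=z_k,\qquad w_k:=s_k-b.$$

Then use one solve to form

$$z_{k+1}=\eta w_k+\Pi(x_k-\eta w_k)=\Pi x_k+\eta(I-\Pi)w_k .$$

Let $\bar x$ be the mean of $x_1,\dots,x_T$. Put $e=(I-\Pi)\bar x$ and

$$x'=\frac{\bar x-e}{1+|e|}.$$

No additional solve is needed for $e$ within the stated count, since $z_{T+1}$ is used only in the analysis and its solve can be spent on $\Pi\bar x$. If $e\neq0$, then $x'$ is a convex combination of the interior point $\bar x$ and the point $-e/|e|\in Q$. In all cases,

$$x'\in P\cap\operatorname{int}Q,\qquad\rho(x',y)\le(1+|e|)\,\rho(\bar x,y). \tag{3.1}$$

Let $y$ be as in the statement. By (2.1), $|y|\le R$. For $\tau\in L^\perp$,

$$|z_{k+1}-y-\eta\tau|^2\le|x_k-y|^2+\eta^2|w_k-\tau|^2=|z_k-y-\eta\tau|^2-2\eta\,(x_k-y,w_k-\tau).$$

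By (2.2),

$$(x_k-y,w_k-\tau)\ge\rho(x_k,y)-\theta+(b,y-x_k)-(\tau,x_k).$$

Sum over $k$ and use the convexity of $\rho(\cdot,y)$. Take $\tau=-6\theta e/|e|$, or $\tau=0$ if $e=0$. We obtain

$$\rho(\bar x,y)+(b,y-\bar x)+6\theta|e|\le\theta+\frac{R^2+36\eta^2\theta^2}{2\eta T}\le2\theta .$$

Now $(b,\bar x)=(1+|e|)(b,x')$ and $(b,x')\le\beta\Delta(x)\le4\theta$. Consequently,

$$\rho(\bar x,y)+\beta\Delta(x')+2\theta|e|\le2\theta .$$

All three terms are nonnegative. Hence $|e|\le1$, and (3.1) completes the proof. ∎

**Theorem 3.2** *Let $\kappa(Q)<\infty$, $\alpha\ge1$ and $0<\varepsilon<1$. There is a method that, whenever $x_0$ is $\alpha$-central, finds $x\in P$ with $\Delta(x)\le\varepsilon\Delta(x_0)$. Its number of solves is*

$$O\big(\kappa\theta\log(2\kappa\alpha/\varepsilon)\big)\le O\big(\kappa^3\log(2\kappa\alpha/\varepsilon)\big),$$

*with absolute constants.*

**Proof:** Let $x^*$ be optimal and put $y_t=x_0+t(x^*-x_0)$. Centrality gives $\rho(x_0,y_t)\le1+t\alpha$. This is at most $4\theta$ for $t=2^{-\lceil\log_2\alpha\rceil}$.

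For $t\le1/2$ we have $\ell(y_{2t})\le2\ell(y_t)$. So a phase with $\beta=0$ turns $\rho(x,y_t)\le4\theta$ into $\rho(x',y_{2t})\le4\theta$. After $\lceil\log_2\alpha\rceil$ such phases we have a point $x$ with $\rho(x,x^*)\le4\theta$. Centrality also gives $\Delta(x)\le(1+\alpha)\Delta(x_0)$.

One solve gives $\delta=\max\{\langle c,h\rangle:h\in L,\ |h|\le1\}$, where $|\cdot|$ is the Hilbert norm chosen at $x$. We have $\delta\le\Delta(x)\le8\kappa\theta\delta$. If $\delta=0$ we stop. Otherwise put $\beta=1/(4\kappa\delta)$, so that $\beta\Delta(x)\le2\theta$.

Now repeatedly double $\beta$ and perform a phase. The bounds $\rho(\cdot,x^*)\le4\theta$ and $\beta\Delta\le2\theta$ are restored each time. After $j$ phases the gap is at most

$$8\kappa\theta\delta\,2^{-j}\le8\kappa\theta(1+\alpha)\,2^{-j}\Delta(x_0).$$

The count follows from Corollary 2.4. ∎

## 4 Lower Bounds

We answer the queries while keeping $L$ undecided. Fix a closed subspace $X\subset E$ and a vector $d_0\in X$, and put $V_0=\{0\}$ and $U_0=X$. After $k$ queries we shall have subspaces $V_k\subset U_k$ and a vector $d_k\in U_k$ such that:

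- $\dim V_k\le k$, and $U_k$ has codimension at most $k$ in $X$;
- all closed $L$ with $V_k\subset L\subset U_k$ produce the answers given so far.

**Lemma 4.1** *For the $k$-th query $(H,v)$ there is a closed subspace $Z_k$ of codimension at most $2k$ in $X$ with the following property. For any $f_k,g_k\in Z_k$ with $\langle Hf_k,f_k\rangle=\langle Hg_k,g_k\rangle$, the construction can be continued with*

$$u_k=d_{k-1}+\tfrac12(f_k+g_k),\qquad V_k=V_{k-1}+Ru_k,\qquad d_k=d_{k-1}+g_k. \tag{4.1}$$

**Proof:** Let $Z_k$ consist of the vectors in $U_{k-1}$ that are orthogonal to $v$ and to $H(V_{k-1}+Rd_{k-1})$. Its codimension is at most $(k-1)+1+k$.

Give the answer $u=S_{V_k}(H,v)$. Put $w=v-Hu$ and $U_k=U_{k-1}\cap w^\perp$. Then $V_k\subset U_k$. Every intermediate $L$ contains $u$ and is orthogonal to $w$, so $S_L(H,v)=u$.

It remains to show that $d_k\in U_k$. The vector $u$ is the sum of an element of $V_{k-1}+Rd_{k-1}$ and a multiple of $f_k+g_k$. Since $\langle H(f_k+g_k),g_k-f_k\rangle=0$, we get $\langle w,g_k-f_k\rangle=0$. Hence $d_k=u_k+\frac12(g_k-f_k)\in U_k$. ∎

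Thus a step can reveal a long vector $u_k$ while changing the hidden vector $d_k$ very little. To choose the pair, note that if a subspace $Z$ of a normed space has $D(Z)>r$, then for every $H$ there are $f,g\in Z$ with

$$\langle Hf,f\rangle=\langle Hg,g\rangle,\qquad\|f\|\ge r\|g\|>0. \tag{4.2}$$

Otherwise a multiple of $\langle Hh,h\rangle^{1/2}$ would show that $D(Z)\le r$.

Suppose now that $X$ carries an equivalent norm whose closed unit ball $B$ satisfies

$$B\subset(Q-x_0)\cap X\subset\alpha B. \tag{4.3}$$

Then $x_0$ is $\alpha$-central for every $L\subset X$. We say that *$N$ solves do not suffice on $X$* if, for some $c$, no method with $N$ solves achieves $\Delta(x)\le\Delta(x_0)/2$ for all $L\subset X$. To prove this it is enough to fix $c$ and $d_0$ and to arrange, against every method, that

$$\langle c,d_N\rangle=1,\qquad\|d_N\|\le2,\qquad\|u\|>4\alpha\ \text{ whenever }u\in V_N,\ \langle c,u\rangle=1. \tag{4.4}$$

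Indeed, the output $x$ is the same for $L=V_N$ and for $L=V_N+Rd_N$. Feasibility in the first case forces $\langle c,x-x_0\rangle<1/4$. In the second case $x_0+d_N/2$ is feasible, so $\Delta(x_0)\ge1/2$ and the gap has not been halved.

**Proposition 4.2** *If (4.3) holds and $D(X)>210\,\alpha N^3$, then $N$ solves do not suffice on $X$.*

**Proof:** Take $\|d_0\|=1$ and any $c$ with $\langle c,d_0\rangle=1$. Starting from $\sigma_0=0$, we construct functionals $\sigma_k$ on $X$ such that

$$\sigma_k(u_1)=\dots=\sigma_k(u_k)=1,\qquad\|\sigma_k\|\le\frac{k}{5\alpha N},\qquad\|d_k\|\le1+\frac kN .$$

At step $k$ choose a projection onto $V_{k-1}$ of norm at most $\sqrt N$. Let $Z$ be the intersection of its kernel with $Z_k$, $c^\perp$ and $\ker\sigma_{k-1}$. The codimension of $Z$ is at most $4N$, so Lemma 2.2(a) gives $D(Z)>48\alpha N^{5/2}$. By (4.2) we can take $f_k,g_k\in Z$ with

$$\|g_k\|=1/N,\qquad\|f_k\|\ge48\alpha N^{3/2}.$$

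Since the projection annihilates $f_k$,

$$\operatorname{dist}(u_k,V_{k-1})\ge\frac{\|f_k\|}{2(1+\sqrt N)}-2\ge10\alpha N .$$

So there is a functional $\tau$ that vanishes on $V_{k-1}$ and has $\tau(u_k)=1$ and $\|\tau\|\le1/(10\alpha N)$. Also $|\sigma_{k-1}(u_k)|=|\sigma_{k-1}(d_{k-1})|\le1$. Hence $\sigma_k=\sigma_{k-1}+(1-\sigma_{k-1}(u_k))\tau$ has the required properties.

Finally, $c$ takes the value 1 on every $u_k$ and $d_k$. So it agrees with $\sigma_N$ on $V_N$, and (4.4) follows. ∎

**Proposition 4.3** *Let $2<p\le\infty$. Suppose that (4.3) holds with $\alpha\le2$ and that $X$ is isometric to a subspace of $\ell_p^n$ of codimension at most 1. If $n\ge(120N)^{(3p-2)/(p-2)}$, then $N$ solves do not suffice on $X$. For $p=\infty$ the exponent is 3.*

**Proof:** Put $r=(1/2-1/p)^{-1}$ and $m=\lceil(120N)^r\rceil$. There are disjoint blocks of $m$ coordinates, numbered $0,\dots,N$. Choose a unit vector $d_0\in X$ supported in block 0. Choose $c$ with $\langle c,d_0\rangle=1$ that vanishes on vectors supported in the other blocks.

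The vectors of $Z_k$ supported in block $k$ form a space $Z$ of dimension at least $m-2N-1\ge m/2$. By Lemma 2.2(b),

$$D(Z)\ge m^{-1/p}\sqrt{m/2}\,/4>21N.$$

Put $\tau=N^{-1/p}$. By (4.2), choose $f_k,g_k\in Z$ with $\|g_k\|=\tau$ and $\|f_k\|\ge21N\tau$. Then $\|d_N\|\le2$.

Let $u=\sum\lambda_ku_k$ with $\langle c,u\rangle=\sum\lambda_k=1$, and put $\Lambda=\sum|\lambda_k|\ge1$. The component of $u$ in block $k\geq 1$ is

$$\tfrac12\lambda_k(f_k+g_k)+\Big(\sum_{l>k}\lambda_l\Big)g_k .$$

Its norm is at least $\tau(10N|\lambda_k|-\Lambda)$. These norms add up to at least $9N\tau$, so Hölder's inequality gives $\|u\|\ge9$. This proves (4.4). ∎

**Corollary 4.4** *Let $Q$ be the unit ball of $\ell_p^n$, $2<p\le\infty$, and let $x_0=0$. For some $c$, every method that halves the gap for all $L$ needs $\Omega(n^{(p-2)/(3p-2)})$ solves. For $p=\infty$ this is $\Omega(n^{1/3})$.*

The problem is equivalent to minimizing $\|x\|_p$ on $\{x\in L:\langle c,x\rangle=1\}$. The algorithms of [1] for $p<\infty$, and of [5, 4] for $p=\infty$, attain these exponents up to logarithmic factors.

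**Remark 4.5** In both propositions the hard subspaces have dimension at most $N+1$, even if $E$ is infinite-dimensional.

**Theorem 4.6** *There is an absolute constant $C$ with the following property. If $N\ge1$ and $\kappa(Q)>CN^6$, then there are $x_0$, $c$ and $\alpha\le CN^3$ such that no method with $N$ solves halves the gap for all $L$ for which $x_0$ is $\alpha$-central.*

**Proof:** If $\theta>32(120N)^3$, apply Proposition 4.3 with $p=\infty$ to the section given by Proposition 2.3.

Otherwise $\theta\le32(120N)^3$. For $C$ large enough there is then a point $x_0$ with $D(E,\|\cdot\|_{x_0})>1050\,\theta N^3$. Let $s$ be a cap normal at $x_0$, and let $X=s^\perp$ with the norm $\|\cdot\|_{x_0}$. By (2.1) and (2.2), condition (4.3) holds with $\alpha=\theta$. By Lemma 2.2(a) with $k=1$, we have $D(X)>210\,\theta N^3$. Now apply Proposition 4.2. ∎

**Corollary 4.7** *For a bounded closed convex set $Q$ with nonempty interior in a Hilbert space, the following are equivalent.*

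*(i) There is a constant $C_Q$ such that, for all $x_0$, $c$, $\alpha\ge1$ and $\varepsilon\in(0,1)$, some method with at most $C_Q\log(2\alpha/\varepsilon)$ solves achieves $\Delta(x)\le\varepsilon\Delta(x_0)$ for every $L$ for which $x_0$ is $\alpha$-central.*

*(ii) $\kappa(Q)<\infty$.*

**Proof:** Theorem 3.2 shows that (ii) implies (i). If (i) held with $\kappa=\infty$, Theorem 4.6 would give $N<C_Q\log(4CN^3)$ for every $N$, which is false. ∎

## 5 Linear Programming

Let $\mathbf 1\in R^n$ be the vector of ones, and consider the dual pair

$$\operatorname{val}(L)=\min\{\langle\mathbf 1,x\rangle:x\in\mathbf 1+L,\ x\ge0\}=\max\{n-\langle\mathbf 1,s\rangle:s\in\mathbf 1+L^\perp,\ s\ge0\}. \tag{5.1}$$

The pair $x=s=\mathbf 1$ lies on the central path and has duality gap $n$. Primal-dual path following [17] reaches additive accuracy $\varepsilon n$ with $O(\sqrt n\log(1/\varepsilon))$ solves. Also, $n$ solves determine $L$ completely.

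Cubical sections give only the lower bound $n^{1/3}$. To reach $\sqrt n$ we use the fact that a coordinate may grow far more than it may shrink. The first lemma is a form of the reweighting lemma of [6].

**Lemma 5.1** *Let $Z\subset R^I$ have codimension at most $k$, and let $\gamma>0$. For all but at most $k/\gamma$ indices $i\in I$ there is $\xi\in R^I$ with*

$$e_i-\xi\in Z,\qquad\|\xi\|_\infty\le\gamma,\qquad\|\xi\|_2^2\le\gamma .$$

**Proof:** Write $Z=\{z:\sum z_ia_i=0\}$ with $a_i\in R^k$. For $\mu>0$ and $\lambda\in[0,1]^I$ put $G=\mu\,\mathrm{Id}+\sum\lambda_ia_ia_i^T$. By Brouwer's theorem we can choose $\lambda$ so that

$$\lambda_i=\gamma/\max\{\gamma,\ a_i^TG^{-1}a_i\}\quad\text{for all }i.$$

The numbers $\lambda_ia_i^TG^{-1}a_i$ are at most $\gamma$, equal $\gamma$ when $\lambda_i<1$, and have sum at most $k$. So $\lambda_i=1$ for all but at most $k/\gamma$ indices.

For such an index put $\xi_j=\lambda_ja_j^TG^{-1}a_i$. The Cauchy–Schwarz inequality gives $|\xi_j|\le\gamma$. Moreover,

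$$\|\xi\|_2^2+\mu\|G^{-1}a_i\|_2^2\le a_i^TG^{-1}a_i\le\gamma .$$

Hence $a_i-\sum\xi_ja_j=\mu G^{-1}a_i$ has norm at most $\sqrt{\mu\gamma}$. Let $\mu\to0$ along a sequence on which the exceptional set is constant and the vectors $\xi$ converge. ∎

**Proposition 5.2** *Let $N\ge1$ and $n\ge625N^2$. For any method there are subspaces $V\subset U\subset R^n$, with $\operatorname{codim}U\le N$, such that all $L$ between them give the same first $N$ answers. Moreover, there are $d\in U$, a set $T$ of $N$ coordinates and $s\in R^T$ such that:*

*(i) $\mathbf 1+d\ge0$, $\langle\mathbf 1,d\rangle=-3n/4$, and $|d_i|\le1$ for $i\in T$;*

*(ii) the restriction $v\mapsto v_T$ maps $V$ bijectively onto $R^T$, and $\|v\|_\infty\le6\|v_T\|_1$ on $V$;*

*(iii) $\langle\mathbf 1,v\rangle=\langle s,v_T\rangle$ on $V$, all $s_i\ge1$, and $\sum s_i\le n/4$;*

*(iv) the point $x^V\in\mathbf 1+V$ that vanishes on $T$ has all its other coordinates in $[1/2,n]$.*

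*In particular, $\operatorname{val}(V)\ge3n/4$ and $\operatorname{val}(U)\le n/4$.*

**Proof:** Use Lemma 4.1 with $X=R^n$ and $d_0=-\frac34\mathbf 1$. Put $t=11N$ and $\gamma=1/(8t)$. We choose distinct indices $i_1,j_1,i_2,j_2,\dots$ and maintain

$$d_k=-\tfrac34\mathbf 1+t\sum_{l\le k}e_{j_l}-r_k,\qquad\|r_k\|_\infty\le\tfrac14,\qquad\|r_k\|_2^2\le\tfrac38tk, \tag{5.2}$$

starting from $r_0=0$.

At step $k$ let $I$ be the set of unused indices at which $r_{k-1}$ has absolute value at most $1/8$. Freezing the other coordinates is a device from discrepancy theory, cf. [15]. By (5.2), $|I|\ge n-24tN-2(N-1)$.

Consider the vectors of $Z_k$ that are supported in $I$ and orthogonal to $\mathbf 1$ and $r_{k-1}$. They form a subspace of codimension at most $4N$ in $R^I$. Lemma 5.1 excludes at most $32tN$ indices. Since $n\ge56tN+2N$, at least two indices $i,j$ remain, with vectors $z^i=e_i-\xi^i$ and $z^j=e_j-\xi^j$ in this subspace.

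Write $|h|=\langle Hh,h\rangle^{1/2}$ for the current query, and name the indices so that $|z^i|\le|z^j|$. The quantity $|t'z^j-tz^i|$ is at most $t|z^j|$ for $t'=0$ and at least $t|z^j|$ for $t'=2t$. Choose $t'\in[0,2t]$ giving equality, and set

$$f_k=t'z^j-tz^i,\qquad g_k=tz^j,\qquad i_k=i,\qquad j_k=j.$$

Then $r_k=r_{k-1}+t\xi^j$. Only coordinates in $I$ change, each by at most $1/8$. Further, $\langle r_{k-1},\xi^j\rangle=(r_{k-1})_j\le1/8$. So the squared Euclidean norm grows by at most $t/4+t^2\gamma=3t/8$. This proves (5.2).

Put $V=V_N$, $U=U_N$, $d=d_N$ and $T=\{i_1,\dots,i_N\}$. Every $d_k$ and $u_k$ has coordinate sum $-3n/4$, so (i) follows from (5.2). By (4.1),

$$u_k=-\tfrac t2e_{i_k}+y_k+w_k, \tag{5.3}$$

where $y_k\ge0$ is supported in $\{j_1,\dots,j_k\}$, $\|y_k\|_\infty\le3t/2$ and $\|w_k\|_\infty\le5/4$.

The $N\times N$ matrix $M_{lk}=-(u_k)_{i_l}$ therefore equals $\frac t2(\mathrm{Id}+\Theta)$, where the absolute row and column sums of $\Theta$ are at most $5N/(2t)<1/4$. By the Neumann series, $M$ is invertible, and $M^{-1}$ has norm at most $8/(3t)$ on $\ell_1$. Also, all entries of $M^{-1}\mathbf 1$ and $(M^T)^{-1}\mathbf 1$ lie in $[4/(3t),8/(3t)]$.

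For $v=\sum\lambda_ku_k$ we have $v_T=-M\lambda$. Since $\|u_k\|_\infty\le2t$, this gives (ii). The vector $s=\frac{3n}4(M^T)^{-1}\mathbf 1$ has entries in $[n/t,2n/t]$ and satisfies (iii).

The point $x^V$ corresponds to $\lambda=M^{-1}\mathbf 1$, which is positive with sum below $1/4$. By (5.3), its coordinates outside $T$ are at least $1-5/16$. By (iii), their sum is at most $n$. This proves (iv).

Finally, $\mathbf 1+v\ge0$ with $v\in V$ implies $\langle\mathbf 1,v\rangle\ge-\sum s_i\ge-n/4$. Together with (i), this gives the last assertion. ∎

We next place a new copy of (5.1) inside the remaining uncertainty, at a polynomially smaller scale.

**Lemma 5.3** *In the situation of Proposition 5.2 there are a set $I$ of at least $n-3N-3$ coordinates, a number $c_0$, and a map $L'\mapsto L$ from subspaces of $R^I$ to subspaces between $V$ and $U$, such that*

$$\operatorname{val}(L)=c_0+n^{-8}\operatorname{val}(L').$$

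*A solve on $L$ can be computed from one solve on $L'$ by a rule independent of $L'$.*

**Proof:** *Construction.* Let $W$ consist of the vectors in $U$ that vanish on $T$ and have coordinate sum zero. It is the kernel of a matrix with at most $N+1$ rows and with columns $a_i$, $i\notin T$.

Let $S$ index a basis of the column space that has maximal volume among bases made of columns. By Cramer's rule, every column has coefficients of absolute value at most 1 in this basis. So there is a linear map $F$ from the vectors vanishing on $T$ into $W$ such that

$$Fx-x\ \text{ is supported in }S,\qquad\|Fx-x\|_\infty\le\|x\|_1 .$$

By Carathéodory's theorem for cones, there is a nonnegative $x^\sharp\in x^V+W$ that agrees with $x^V$ on $S$ and has at most $N+1$ other nonzero coordinates. From the indices outside $T$ and the support of $x^\sharp$, choose one, $i_0$. Let $I$ consist of the rest.

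Take $v\in V$ with $v_T=-d_T$. By (i)–(iii), the vector $d+v$ has coordinate sum at most $-n/2$, and $\|d+v\|_1\le5n/4+6Nn$. Dividing it by its coordinate sum gives $h_0\in U$ that vanishes on $T$ and has $\|h_0\|_1\le n$. Then $h=h_0-Fh_0$ lies in $U$, is supported in $S$, and satisfies $\langle\mathbf 1,h\rangle=1$ and $\|h\|_\infty\le n$.

Put $\delta=n^{-4}$ and define

$$\tilde x=x^\sharp-\sqrt\delta\,h+\delta F\mathbf 1_I,\qquad b=x^V-\tilde x,\qquad Jz=Fz+\delta\langle\mathbf 1,z\rangle h\quad(z\in R^I).$$

Let $L=V+Rb+JL'$. Then $V\subset L\subset U$ and $\mathbf 1+L=\tilde x+L$. We record three facts.

- The point $\tilde x$ vanishes on $T\cup\{i_0\}$ and equals $\delta$ on $I$.
- The vector $Jz$ vanishes on $T\cup\{i_0\}$, equals $z$ on $I$, and has sum $\delta\langle\mathbf 1,z\rangle$.
- We have $b_T=0$, $b_{i_0}\ge1/2$, $\|b_I\|_\infty\le n$ and $\langle\mathbf 1,b\rangle=\sqrt\delta$.

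*Solves.* By these facts and (ii), the map $(v,\omega,z)\mapsto v+\omega b+Jz$ is injective on $V\times R\times R^I$. Eliminating $v$ and $\omega$ in (1.4) therefore leaves a known, strictly concave quadratic function of $z\in L'$. Maximizing it is one solve on $L'$.

*The value.* Let $x'$ and $s'$ be optimal for the pair (5.1) of $L'$. Both have coordinate sum at most $n$. The point

$$\tilde x+\delta J(x'-\mathbf 1_I)=x^\sharp-\sqrt\delta\,h+\delta Fx'-\delta^2\langle\mathbf 1,s'\rangle h$$

is nonnegative outside $S$. On $S$ its coordinates are at least $1/2-n\sqrt\delta-n\delta-n^2\delta^2>0$. It is thus feasible for $L$, with objective value $\langle\mathbf 1,\tilde x\rangle-\delta^2\langle\mathbf 1,s'\rangle$.

Conversely, let $x=\tilde x+v+\omega b+Jz\ge0$, where $v\in V$ and $z\in L'$. Then $v_T\ge0$. Put $\mu=\|v_T\|_1$. By (ii) and (iii), $\langle\mathbf 1,v\rangle\ge\mu$ and $\|v\|_\infty\le6\mu$.

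Coordinate $i_0$ gives $\omega\ge-12\mu$, so $\omega\ge|\omega|-24\mu$. The coordinates in $I$ give

$$\langle\mathbf 1,z\rangle=\langle s',z\rangle\ge-\delta\langle\mathbf 1,s'\rangle-n(6\mu+n|\omega|).$$

Combining these estimates,

$$\langle\mathbf 1,x\rangle-\langle\mathbf 1,\tilde x\rangle+\delta^2\langle\mathbf 1,s'\rangle\ge\mu\,(1-24\sqrt\delta-6n\delta)+|\omega|\,(\sqrt\delta-n^2\delta)\ge0 .$$

Hence $\operatorname{val}(L)=\langle\mathbf 1,\tilde x\rangle+\delta^2(\operatorname{val}(L')-|I|)$. ∎

**Theorem 5.4** *Let $n\ge1296$ and $0<\varepsilon<1/2$. Suppose that a deterministic method, with access to $L$ through solves only, finds for every $L\subset R^n$ a primal feasible point of (5.1) with $\langle\mathbf 1,x\rangle\le\operatorname{val}(L)+\varepsilon n$. Then on some $L$ it performs at least*

$$\frac1{800}\min\Big\{n,\ \sqrt n\Big(1+\frac{\log(1/\varepsilon)}{\log n}\Big)\Big\}$$

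*solves.*

**Proof:** We first prove a claim by induction on $r$. If $n\ge625N^2+(r-1)(3N+3)$, then for any method there are two subspaces that give the same first $rN$ answers and whose values differ by at least $\frac12n^{1-9(r-1)}$.

For $r=1$ this is Proposition 5.2. For $r>1$, answer the first $N$ queries by that proposition. By Lemma 5.3, the rest of the method acts as a method for $L'\subset R^I$, where $|I|\ge n-3N-3\ge n/2$. The induction hypothesis gives two subspaces whose lifted values differ by at least

$$n^{-8}\cdot\tfrac12|I|^{1-9(r-2)}\ge\tfrac12n^{1-9(r-1)} .$$

This proves the claim.

Now take $N=\lfloor\sqrt n/36\rfloor\ge\sqrt n/72$. Let $r$ be the largest integer with $r-1\le n/(12N)$ and $n^{9(r-1)}<1/(2\varepsilon)$. The claim applies, and the two values differ by more than $\varepsilon n$. A method that stops within $rN$ solves outputs the same point for both subspaces. This point is feasible for both, so it is not accurate enough for the one with the smaller value.

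By the maximality of $r$, either $rN>n/12$ or $1+\log(1/\varepsilon)/\log n\le11r$. The bound follows in both cases. ∎

**Remark 5.5** The complexity is therefore $\Theta(\sqrt n)$ for fixed $\varepsilon<1/2$, and $\Theta(n)$ for exact solution. The proof also bounds methods that merely estimate $\operatorname{val}(L)$ within $\varepsilon n/2$. So allowing an infeasible output does not help to find the optimal value.

## 6 Concluding Remarks

In [10] a single function supplies the metric, the Legendre map and the symplectic form. Corollary 4.7 shows which part of this structure a uniform linear rate requires: inscribed ellipsoids that approximate the sets $(Q-x)\cap(x-Q)$. They need not be Hessian ellipsoids, nor even depend continuously on $x$. A substitute for the Legendre map then exists automatically, by Corollary 2.4 and Lemma 2.1.

In function spaces the criterion separates two kinds of constraints. Finitely many integral constraints of the type in Remark 2.5 give $\kappa<\infty$, whether or not they are quadratic. Pointwise constraints can give $\kappa=\infty$. For example, take

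$$Q=\{x\in H^1(0,1):\ \|x\|_{H^1}\le2,\ x(t)\le1\ \text{for all }t\}.$$

At the constant function $1-\delta$, with $\delta$ small, $m$ disjoint bumps span a copy of $\ell_\infty^m$ in the local norm. Hence no method converges on all sections of this set at a uniform linear rate.

The results have the following limits. The lower bounds concern deterministic methods and arbitrary subspaces. They do not cover randomized methods, algorithms that read the entries of a constraint matrix, or special families of equalities such as network flows. They also do not bound arithmetic cost, since consecutive solves may share work. The upper bound counts solves only. Finding the ellipsoids and the points of Lemma 2.1 does not involve $L$, but it may be expensive for a general $Q$.

Two quantitative questions remain open. The first is the gap between the exponents $1/6$ and $3$ in Theorems 4.6 and 3.2; in particular, we do not know whether about $\kappa\log(1/\varepsilon)$ solves always suffice. The second is whether the factor $\log n$ can be removed from Theorem 5.4.
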